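# The Exact Minimax Regret of Online L♮-Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online L♮-convex minimization, a player repeatedly picks an integer point and then pays an L♮-convex loss. Yokoyama et al. introduced this problem and determined its full-information regret up to a constant factor. We determine the minimax regret on the box $\{0,\dots,N\}^d$ exactly, for every dimension $d$, horizon $T$ and width $N\ge2$. We construct an explicit adversary and a polynomial-time algorithm whose guarantees coincide. For losses with $\ell_\infty$-Lipschitz constant $\hat L$, the common value is asymptotic to $\frac12\hat LN\sqrt T$ times the mean length of a standard Gaussian vector in $\mathbb R^d$, and linear losses attain it. The condition $N\ge2$ is necessary: on the unit hypercube, we construct submodular losses that force a strictly larger leading constant than any linear losses can. We also find the exact minimax regret of the online spare parts problem when one full set of spares costs at most the shortage penalty.

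## 1 Introduction

Many online decisions are vectors of integers, such as stock levels or numbers of operators. The quality of an algorithm for such decisions is measured by its regret, the excess of its total loss over that of the best fixed decision.

Yokoyama, Ito, Matsuoka, Kimura and Yokoo [18] proposed online L♮-convex minimization as a framework for these problems. It extends online submodular minimization [12] from $\{0,1\}^d$ to domains of width $N$. With full information, they give an upper bound of order $\hat LN\sqrt{dT}$ and a lower bound of the same order on a box.

Two questions remain. The first is how far these bounds can be improved. The second is whether L♮-convex losses are any harder than the linear losses used in the lower bound. In continuous online convex optimization, linear losses are the worst case, because each loss can be replaced by a subgradient. On the lattice this argument fails: a subgradient of the convex extension can have norm twice the Lipschitz constant of the loss.

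We answer both questions on boxes of width at least two. We then show that the second question has the opposite answer for width one.

### 1.1 Contributions

Table 1 collects the notation.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\mathcal K=\{0,\dots,N\}^d$ | Decision space |
| $T$ | Number of rounds |
| $\hat L>0$ | Bound on the $\ell_\infty$-Lipschitz constant of each loss on $\mathcal K$ |
| $R^*(d,N,T)$ | Minimax expected regret with full information |
| $H_b^{(j)}$ | First time that the $j$-th of $d+1$ independent simple random walks from $0$ has absolute value $b$ |
| $\kappa_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ | Mean length of a standard Gaussian vector in $\mathbb R^d$ |

Define
$$
v_d(T)=\sum_{b\ge0}\sum_{k=1}^d\Pr\Big[\sum_{j=1}^kH^{(j)}_{b+1}+\sum_{j=k+1}^{d+1}H^{(j)}_b\le T\Big].\tag{1}
$$
Only the terms with $b<T$ can be nonzero. Our results are the following.

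- **Lower bound.** Every algorithm has worst-case expected regret at least $\frac12\hat LN\,v_d(T)$ (Theorem 2). The adversary puts a random sign on the coordinate whose cumulative slope is closest to zero. It does not need to know $T$.
- **Matching algorithm.** For $N\ge2$, a polynomial-time algorithm attains this bound (Theorem 1). Hence, for all $d$ and $T$,
$$R^*(d,N,T)=\tfrac12\hat LN\,v_d(T)\qquad(N\ge2).$$
Moreover, $v_d(T)\le\sqrt{dT}$, and $v_d(T)\sim\kappa_d\sqrt T$ as $T/d\to\infty$ (Lemma 4).
- **The submodular case is exceptional.** For $N=1$, the minimax regret against linear losses is at most $\frac12\hat L\sqrt{dT}$. Submodular losses force $0.50009\,\hat L\sqrt{dT}$ when $d$ and $T/d$ are large (Theorem 3). We have not optimized this constant.
- **Spare parts.** We find the exact minimax regret of the inventory problem of [18] when the unit costs sum to at most the shortage penalty (Theorem 4).

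Table 2 compares the leading constants.

**Table 2.** Coefficient of $\hat LN\sqrt{dT}$ on a box as $d\to\infty$ and $T/d\to\infty$

| | Lower bound | Upper bound |
|---|---|---|
| Yokoyama et al. [18] | $1/\sqrt{2\pi}\approx0.399$ | $3/4$ as stated |
| This paper, $N\ge2$ | $1/2$ | $1/2$ |
| This paper, $N=1$ | $0.50009$ | $\sqrt{(\ln 2)/2}\approx0.589$, by exponential weights [4] |

The value $1/\sqrt{2\pi}$ is what the adversary of [18] yields by the central limit theorem. The last line of the upper bound proof in [18] evaluates to $3/2$ rather than $3/4$; see also Example 1.

### 1.2 Related Work

The lower bounds in [12,18] visit the coordinates in a fixed cyclic order. Later work on online submodular minimization gives instance-dependent bounds, in terms of the optimal loss [16] or of polyhedral instability [13]. We know of no earlier determination of the leading constant in general dimension.

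Several other online games have been solved. Cover [5] solved the game with two experts, which is our case $d=1$. Three experts are treated in [1,11]. Bayraktar, Ekren and Zhang [3] found the asymptotic value $\sqrt{\pi T/8}$ for four experts. This equals $\frac12\kappa_2\sqrt T$, and for $d=2$ our adversary is the "comb" adversary of [11] acting on the four corners of a square.

Abernethy et al. [2] solved online convex optimization on Euclidean balls of dimension at least three. McMahan and Abernethy [14] treated cubes with $\ell_\infty$-bounded gradients, where the game separates into independent coordinates. Our gradients are bounded in $\ell_1$, so the coordinates compete for rounds. To our knowledge, the solution in general dimension is new even for linear losses.

We use three earlier ideas. The generating function in Section 2.3 is suggested by Whittle's formula [17] for discounted bandit problems with Gittins indices [10]. Index policies need not be optimal for a fixed horizon; we prove optimality here by showing that the error in the Bellman equation is a power series with nonnegative coefficients. Our correction of subgradients uses Edmonds' theory of polymatroids [7]. Adding the iterates of two online learners is a device used by Cutkosky [6] for a different purpose.

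## 2 Preliminaries and Problem Statement

We write $e_i$ for a unit vector, $\chi_S$ for the indicator vector of $S$, and $\beta(S)=\sum_{i\in S}\beta_i$. Floors, ceilings, the positive part $(\cdot)_+$, the maximum $\vee$ and the minimum $\wedge$ act componentwise.

### 2.1 Minimax Regret

**Definition 1.** A function $f:\mathcal K\to\mathbb R$ is *L♮-convex* if
$$
f(z)+f(z')\ge f\big(\lceil (z+z')/2\rceil\big)+f\big(\lfloor (z+z')/2\rfloor\big)\qquad(z,z'\in\mathcal K).
$$
It is *admissible* if also $|f(z)-f(z')|\le\hat L\|z-z'\|_\infty$ for all $z,z'\in\mathcal K$.

For $N=1$, the admissible functions are the submodular functions whose values lie in an interval of length $\hat L$.

Admissible losses $f_1,\dots,f_T$ are fixed in advance. In round $t$, the player knows $T$ and $f_1,\dots,f_{t-1}$ and chooses $z_t\in\mathcal K$, possibly at random. We set
$$
R_T=\sum_{t=1}^Tf_t(z_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u),\qquad
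R^*(d,N,T)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_T}\mathbf E[R_T].
$$

### 2.2 The Convex Extension and Its Subgradients

For $x\in[0,N]^d$, let $\hat f(x)=\mathbf E[f(\lfloor x+\tau\mathbf 1\rfloor)]$, where $\tau$ is uniform on $[0,1)$.

**Lemma 1 ([9,15]).** *Let $f$ be L♮-convex on $\mathcal K$.*

- *(a) $f(z)+f(z')\ge f(z\vee z')+f(z\wedge z')$ for all $z,z'\in\mathcal K$.*
- *(b) $\hat f$ is a convex extension of $f$.*
- *(c) The reflection $z\mapsto f(N\mathbf 1-z)$ is L♮-convex, and so is $f$ plus any affine function.*

Given $x$, put $\underline z_i=\min\{\lfloor x_i\rfloor,N-1\}$ and $\bar z=\underline z+\mathbf 1$. Walk from $\underline z$ to $\bar z$, raising the coordinates one at a time in nonincreasing order of $x_i-\underline z_i$. The $d+1$ visited points span a full-dimensional simplex containing $x$. Let $h$ be the affine function that agrees with $f$ at these points. We call its gradient $g$ the *chain subgradient* at $x$.

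Rounding a point of the simplex produces one of its vertices and preserves the mean. Thus $\hat f=h$ on the simplex, and convexity gives $h\le\hat f$ everywhere. The L♮-convex function $D=f-h$ therefore satisfies
$$
D\ge0,\qquad D(\underline z)=D(\bar z)=0,\qquad \hat f(x)-f(u)=\langle g,x-u\rangle-D(u).\tag{2}
$$

**Example 1.** Let $d=2$ and $f(z)=\hat L\,(z_1-z_2-N+1)_+$. This L♮-convex function equals $\hat L$ at $(N,0)$ and vanishes elsewhere on $\mathcal K$, so it is admissible. At interior points near that corner, the only subgradient of $\hat f$ is $\hat L(1,-1)$, whose $\ell_1$-norm is $2\hat L$. In particular, the bound $\frac32\hat L$ quoted in [18] can fail near the boundary.

We correct such subgradients using the following fact.

**Lemma 2 (Edmonds [7]).** *Let $\phi:2^J\to\mathbb R_{\ge0}$ be submodular with $\phi(\emptyset)=0$, and let $c\in\mathbb R^J_{\ge0}$. Let $\beta$ be a componentwise maximal vector subject to $0\le\beta\le c$ and $\beta(S)\le\phi(S)$ for all $S\subseteq J$. Then $\beta(J)=\phi(S)+c(J\setminus S)$ for some $S\subseteq J$.*

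*Proof.* By submodularity, the sets with $\beta(S)=\phi(S)$ are closed under union. Take the largest one. Outside it, maximality gives $\beta=c$. ∎

### 2.3 Allocating Steps among Random Walks

For $V:\mathbb R^d\to\mathbb R$, let $P_iV(X)=\frac12\big(V(X+e_i)+V(X-e_i)\big)$. Define
$$
V_0(X)=\|X\|_1,\qquad V_t(X)=\max_iP_iV_{t-1}(X).\tag{3}
$$
Thus $V_t(X)$ is the largest expected $\ell_1$-norm reachable from $X$ by $t$ fair steps on adaptively chosen coordinates. By induction, $V_t$ is convex and $1$-Lipschitz in each coordinate. We now solve this recursion on $\mathbb Z^d$.

For $0<s<1$, define $\omega>0$ by $\cosh\omega=1/s$, and put $C_b=\cosh(b\omega)$. Then
$$
C_{b+1}+C_{b-1}=2C_b/s.\tag{4}
$$
By (4) and optional stopping, $C_{\min\{|y|,b\}}/C_b$ is the probability generating function, in $s$, of the time a simple random walk from $y\in\mathbb Z$ needs to reach absolute value at least $b$. For $X\in\mathbb Z^d$ and $b\ge0$, set
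$$
\Pi_b(X)=\prod_{i=1}^d\frac{C_{\min\{|X_i|,b\}}}{C_b},\qquad
\mu_b=\frac1{C_{b+1}-C_b},\qquad Q_b=\mu_b(\Pi_b-\Pi_{b+1}).
$$
Let $n_b$ be the number of coordinates with $|X_i|\le b$. Since $\Pi_{b+1}=\Pi_b\,(C_b/C_{b+1})^{n_b}$,
$$
Q_b(X)=\frac{\Pi_b(X)}{C_{b+1}}\sum_{k=0}^{n_b-1}\Big(\frac{C_b}{C_{b+1}}\Big)^k.\tag{5}
$$
Each term is a product of probability generating functions, and $1/C_{b+1}$ is divisible by $s^{b+1}$. Hence $Q_b$ is a power series with nonnegative coefficients, is divisible by $s^{b+1}$, and is at most $ds^{b+1}$. Let $U=\sum_{b\ge0}Q_b$.

**Lemma 3.** *For $X\in\mathbb Z^d$, the value $V_t(X)$ equals $\|X\|_1$ plus the sum of the coefficients of $s,s^2,\dots,s^t$ in $U(X)$. Every $i$ that minimizes $|X_i|$ attains the maximum in (3). In particular, $V_T(0)=v_d(T)$.*

*Proof.* Let $W_t(X)$ be the claimed value. Then $W_0=V_0$ and $\sum_{t\ge0}s^tW_t(X)=(\|X\|_1+U(X))/(1-s)$. Fix $X$ and $i$, and put $a=|X_i|$. We claim that
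$$
\sum_{t\ge1}s^t\big(W_t-P_iW_{t-1}\big)(X)=\sum_{b=0}^{a-1}Q_b(X).\tag{6}
$$
The operator $P_i$ raises $\|X\|_1$ by $\mathbb I[a=0]$. So the left side of (6) equals
$$
\frac{(1-sP_i)U(X)-s\,\mathbb I[a=0]}{1-s}.\tag{7}
$$
Summation by parts gives $U=\mu_0-\sum_{b\ge1}(\mu_{b-1}-\mu_b)\Pi_b$, where $\mu_0=s/(1-s)$. For $b\ge1$, identity (4) gives
$$
(1-sP_i)\Pi_b(X)=
\begin{cases}
(1-s)\,\Pi_b(X)&b<a,\\[2pt]
\dfrac{s}{2C_b\mu_b}\,\Pi_b(X)&b=a,\\[6pt]
0&b>a,
\end{cases}
\qquad
\mu_{b-1}-\mu_b=\frac{2(1-s)}s\,C_b\,\mu_{b-1}\mu_b.
$$
If $a=0$, then $(1-sP_i)U(X)=s$, and (7) vanishes. If $a\ge1$, then (7) equals
$$
\mu_0-\sum_{b=1}^{a-1}(\mu_{b-1}-\mu_b)\Pi_b-\mu_{a-1}\Pi_a=\sum_{b=0}^{a-1}\mu_b(\Pi_b-\Pi_{b+1}).
$$
This proves (6).

By (5), the right side of (6) has nonnegative coefficients. It vanishes when $i$ minimizes $|X_i|$, because then $n_b=0$ for all $b<a$. Comparing coefficients gives $W_t\ge P_iW_{t-1}$ for every $i$, with equality for each minimizer. Hence $W_t=V_t$ by induction.

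Finally, $Q_b(0)=\sum_{k=1}^dC_{b+1}^{-k}\,C_b^{-(d+1-k)}$. Its $k$-th term is the generating function of the sum of hitting times in (1). ∎

Only the terms with $b<t$ contribute to $V_t(X)$. It can therefore be computed exactly in time polynomial in $d$ and $t$, using power series modulo $s^{t+1}$.

Define the *smallest-first walk* by $X_0=0$ and $X_t=X_{t-1}+\sigma_te_{i_t}$. Here the $\sigma_t$ are independent fair signs, and $i_t$ is the least index minimizing $|X_{t-1,i}|$. By Lemma 3, $V_{T-t}(X_t)$ is a martingale. Therefore
$$
\mathbf E\|X_T\|_1=v_d(T).\tag{8}
$$

**Lemma 4.** *We have $v_d(T)\le\sqrt{dT}$. Moreover, $v_d(T)/(\kappa_d\sqrt T)\to1$ as $T/d\to\infty$, uniformly in $d$.*

*Proof.* The first claim follows from (8), the identity $\mathbf E\|X_T\|_2^2=T$ and the Cauchy–Schwarz inequality. For the second, by passing to subsequences we may assume that $d$ is fixed or that $d\to\infty$.

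Let $d$ be fixed. The value $U(0)$ lies between $d\sum_{b\ge1}C_b^{-d-1}$ and $d\sum_{b\ge0}C_b^{-d-1}$. As $s\uparrow1$ we have $\omega\sim\sqrt{2(1-s)}$, so
$$
U(0)\sim\frac d\omega\int_0^\infty\frac{\mathrm dy}{\cosh^{d+1}y}
=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\omega\,\Gamma(\frac d2)}
\sim\frac{\Gamma(3/2)\,\kappa_d}{\sqrt{1-s}}.
$$
The Tauberian theorem for power series [8, Section XIII.5] states that if $q_t\ge0$ and $\sum_tq_ts^t\sim A(1-s)^{-1/2}$, then $\sum_{t\le T}q_t\sim A\sqrt T/\Gamma(3/2)$. This gives the claim.

Now let $d\to\infty$, so that $\kappa_d\sim\sqrt d$. Fix $\varepsilon>0$ and let $b=\lfloor\sqrt{T/((1+\varepsilon)(d+1))}\rfloor$. The time $H_b^{(j)}$ has mean $b^2$ and variance $\frac23b^2(b^2-1)$. By Chebyshev's inequality, each of the first $db$ terms of (1) is at least
$$
\Pr\Big[\sum_{j=1}^{d+1}H_b^{(j)}\le T\Big]\ge1-\frac1{\varepsilon^2(d+1)}.
$$
Thus $\liminf v_d(T)/\sqrt{dT}\ge(1+\varepsilon)^{-1/2}$. Let $\varepsilon\to0$. ∎

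## 3 Upper Bound on Regret

Throughout this section, $N\ge2$.

### 3.1 Splitting a Subgradient

By Example 1, we cannot always replace a loss by one linear function whose gradient has $\ell_1$-norm at most $\hat L$. We show that two such functions suffice, one for the lower half of each coordinate range and one for the upper half.

Fix an admissible $f$ and a point $x$. Let $g,h,D,\underline z,\bar z$ be as in Section 2.2, and let $m=\frac N2\mathbf 1$.

**Lemma 5.** *There are $\alpha,\beta\in\mathbb R_{\ge0}^d$ such that $\|g-\alpha\|_1\le\hat L$, $\|g+\beta\|_1\le\hat L$, and*
$$
D(u)\ge\langle\alpha,(m-u)_+\rangle+\langle\beta,(u-m)_+\rangle\qquad(u\in\mathcal K).\tag{9}
$$
*They can be computed with at most $2d$ submodular function minimizations.*

*Proof.* Let $B=\{i:\underline z_i=0\}$ and $J=\{i:\bar z_i<N\}$. Since $N\ge2$, we have $B\subseteq J$. Define
$$
\phi(S)=D(\bar z+\chi_S)\quad(S\subseteq J),\qquad c_i=(-g_i)_+\,\mathbb I[i\in B].
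$$
By (2) and Lemma 1, these satisfy the hypotheses of Lemma 2. Take $\beta$ and $S$ from that lemma, and extend $\beta$ by zero. Since $0\le\beta\le c$,
$$
\|g+\beta\|_1=\|g\|_1-\beta(J)=\|g\|_1-c(J\setminus S)-\phi(S).\tag{10}
$$

We bound (10) by a difference of $f$ at neighbouring points. Put $z=\underline z+\chi_S$. The rounded midpoints of $\underline z$ and $\bar z+\chi_S$ are $\bar z$ and $z$. So Definition 1 and (2) give $D(z)\le\phi(S)$.

Obtain $z'$ from $z$ by adding $\operatorname{sign}(g_i)$ to each coordinate for which the result stays in $[0,N]$. Every upward move is possible, because $z_i\le N-1$ for all $i$. A downward move is impossible exactly when $i\in B\setminus S$. Hence $h(z')-h(z)=\|g\|_1-c(J\setminus S)$. Using $D(z')\ge0$ and (10), we obtain
$$
\hat L\ge f(z')-f(z)\ge h(z')-h(z)-D(z)\ge\|g+\beta\|_1.
$$

Next, let $w\ge0$ with $\bar z+w\in\mathcal K$. Rounding $\bar z+w/N$ gives a point $\bar z+\chi_{S'}$ with $S'\subseteq J$ and $\mathbf E[\chi_{S'}]=w/N$. Convexity of $\hat D$ and $D(\bar z)=0$ give
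$$
D(\bar z+w)\ge N\hat D(\bar z+w/N)=N\,\mathbf E[\phi(S')]\ge\langle\beta,w\rangle.\tag{11}
$$

Now apply the same argument to the reflections of $f$ and $h$. This exchanges the roles of $\underline z$ and $\bar z$ and changes the sign of $g$. We obtain $\alpha\ge0$, supported on $\{i:\bar z_i=N\}$, with $\|g-\alpha\|_1\le\hat L$ and
$$
D(\underline z-w)\ge\langle\alpha,w\rangle\qquad(w\ge0,\ \underline z-w\in\mathcal K).\tag{12}
$$

Apply Lemma 1(a) to $u$ and $\bar z$, and then to $u\wedge\bar z$ and $\underline z$. With (2), (11) and (12), this yields
$$
D(u)\ge D(u\vee\bar z)+D(u\wedge\underline z)\ge\langle\beta,(u-\bar z)_+\rangle+\langle\alpha,(\underline z-u)_+\rangle.
$$
On the support of $\beta$ we have $\bar z_i=1\le N/2$. On the support of $\alpha$ we have $\underline z_i=N-1\ge N/2$. This proves (9).

To compute $\beta$, start from zero. For each $i\in B$ in turn, raise $\beta_i$ by $\min\{c_i,\min_{S\ni i}(\phi(S)-\beta(S))\}$. Each step is one submodular minimization, and the result is maximal. The same procedure gives $\alpha$. ∎

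For $u\in\mathcal K$, define $u'=(2u/N)\wedge\mathbf 1$ and $u''=2u/N-u'$. Both lie in $[0,1]^d$, and neither depends on $f$ or $x$.

**Lemma 6.** *If $x=\frac N2(x'+x'')$ with $x',x''\in[0,1]^d$, then for every $u\in\mathcal K$,*
$$
\hat f(x)-f(u)\le\frac N2\Big(\langle g-\alpha,x'-u'\rangle+\langle g+\beta,x''-u''\rangle\Big).
$$

*Proof.* We have
$$
(m-u)_+=\tfrac N2(\mathbf 1-u')\ge\tfrac N2(x'-u'),\qquad (u-m)_+=\tfrac N2u''\ge\tfrac N2(u''-x'').
$$
Insert these bounds into (9), and insert the result into the last identity of (2). ∎

### 3.2 An Optimal Algorithm

Define $\psi_n(X)\in[0,1]^d$ by
$$
\psi_n(X)_i=\frac12+\frac{V_n(X-e_i)-V_n(X+e_i)}4.
$$
This is the usual equalizing rule, as in [5]. Algorithm 1 runs two copies of it and feeds them the two corrected subgradients.

To keep the states integral, the algorithm rounds gradients at random. For $\|y\|_1\le1$, a *sample of $y$* equals $\operatorname{sign}(y_i)e_i$ with probability $|y_i|$, and is uniform on $\{e_1,-e_1\}$ with the remaining probability. Its mean is $y$.

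> **Algorithm 1.** Two equalizers with split subgradients
>
> Set $X'=X''=0$. For $t=1,\dots,T$:
>
> 1. Set $x'_t=\psi_{T-t}(X')$, $x''_t=\psi_{T-t}(X'')$ and $x_t=\frac N2(x'_t+x''_t)$.
> 2. Draw $\tau$ uniformly from $[0,1)$ and play $z_t=\lfloor x_t+\tau\mathbf 1\rfloor$.
> 3. Compute the chain subgradient $g_t$ of $f_t$ at $x_t$, and the vectors $\alpha_t,\beta_t$ of Lemma 5.
> 4. Draw a sample $\xi'_t$ of $(g_t-\alpha_t)/\hat L$ and a sample $\xi''_t$ of $(g_t+\beta_t)/\hat L$.
> 5. Add $\xi'_t$ to $X'$ and $\xi''_t$ to $X''$.

By Lemmas 3 and 5, the numbers of arithmetic operations and function evaluations are polynomial in $d$ and $T$.

**Lemma 7.** *Let $\xi_1,\dots,\xi_T\in\{\pm e_1,\dots,\pm e_d\}$ have partial sums $X_t$, with $X_0=0$. For every $w\in[0,1]^d$,*
$$
\sum_{t=1}^T\langle\xi_t,\psi_{T-t}(X_{t-1})-w\rangle\le\tfrac12v_d(T).
$$

*Proof.* For $\xi=\pm e_i$,
$$
\langle\xi,2\psi_n(X)-\mathbf 1\rangle+V_n(X+\xi)=P_iV_n(X)\le V_{n+1}(X).
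$$
Telescoping gives $\sum_t\langle\xi_t,2\psi_{T-t}(X_{t-1})-\mathbf 1\rangle\le v_d(T)-\|X_T\|_1$. Add the inequality $\langle X_T,\mathbf 1-2w\rangle\le\|X_T\|_1$ and divide by two. ∎

**Theorem 1.** *For $N\ge2$, Algorithm 1 satisfies*
$$\mathbf E[R_T]\le\tfrac12\hat LN\,v_d(T)\le\tfrac12\hat LN\sqrt{dT}$$
*for every admissible sequence.*

The proof combines Lemmas 6 and 7.

*Proof.* Let $u$ minimize $\sum_tf_t$. Given the past, $f_t(z_t)$ has mean $\hat f_t(x_t)$, and both samples are unbiased. Lemma 6 gives
$$
\mathbf E[R_T]\le\frac{\hat LN}2\,\mathbf E\Big[\sum_t\langle\xi'_t,x'_t-u'\rangle+\sum_t\langle\xi''_t,x''_t-u''\rangle\Big].
$$
By Lemma 7, each sum is at most $v_d(T)/2$. The second inequality of the theorem is from Lemma 4. ∎

*Remark 1.* The minimax value is the same if $f_t$ may depend on $z_1,\dots,z_{t-1}$. Since $V_n$ is convex, the one-step inequality in Lemma 7 extends to the whole $\ell_1$ unit ball. Feeding the corrected gradients without sampling then bounds $\sum_t\hat f_t(x_t)-\min_u\sum_tf_t(u)$ on every sample path. We claim no running time for this variant.

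## 4 Lower Bound on Regret

Both constructions draw a random loss sequence independently of the player. A lower bound on the regret averaged over this draw then holds for some fixed sequence.

### 4.1 The Optimal Adversary

**Theorem 2.** *For all $d,N,T\ge1$ and every algorithm, there are admissible affine losses with $\mathbf E[R_T]\ge\frac12\hat LN\,v_d(T)$. Consequently, for $N\ge2$,*
$$
R^*(d,N,T)=\tfrac12\hat LN\,v_d(T),
$$
*and this value is asymptotic to $\frac12\hat LN\kappa_d\sqrt T$ as $T/d\to\infty$.*

*Proof.* Run the smallest-first walk and let $f_t(z)=-\hat L\sigma_t(z_{i_t}-N/2)$. The sign $\sigma_t$ is independent of $(i_t,z_t)$, so the player's expected loss is zero. The best corner of $\mathcal K$ has total loss $-\frac12\hat LN\|X_T\|_1$. Now apply (8). The remaining claims follow from Theorem 1 and Lemma 4. ∎

For example, $v_2(T)=1,2,2,\frac52,\frac{11}4,3$ for $T=1,\dots,6$. The cyclic order used in [12,18] gives only $\mathbf E\|X_4\|_1=2$.

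### 4.2 The Unit Hypercube

Let $N=1$ and, by scaling, $\hat L=1$. An admissible affine loss has a gradient of $\ell_1$-norm at most one. By Lemma 7 and Theorem 2, the minimax regret against affine losses is $\frac12v_d(T)\le\frac12\sqrt{dT}$. We show that nonlinear losses force more.

Write $y=z-\frac12\mathbf 1$. The adversary keeps a vector $X$, initially zero, and makes steps of two kinds. A *linear step on $i$* draws a fair sign $\sigma$, presents the loss $-\sigma y_i$, and adds $\sigma$ to $X_i$. A *coupled step on $(i,j)$* draws one row of the following table uniformly.

| Loss | Increment of $(X_i,X_j)$ |
|---|---|
| $(z_i-z_j)_+$ | $(-1,+1)$ |
| $-y_i$ | $(+1,0)$ |
| $y_j$ | $(0,-1)$ |

All these losses are admissible, and all increments have mean zero. The mean loss of a coupled step is $\frac13(z_j-z_i)_+\ge0$. At points with $z_i\ge z_j$, each loss equals $-\langle\Delta X,y\rangle$, where $\Delta X$ is the increment.

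A coupled step raises $\|X\|_2^2$ by $4/3$ on average, whereas a linear step raises it by $1$. The price is that the comparator must obey $z_i\ge z_j$. We use coupled steps only when this constraint is unlikely to matter.

Fix an integer $r\ge3$ and let $b=8r$. An *episode* on two unused coordinates runs as follows.

1. Make linear steps on each coordinate until its absolute value is $7r$.
2. If the signs agree, make linear steps on each coordinate until its absolute value is $b$, and stop.
3. Otherwise, name the coordinates so that $(X_i,X_j)=(7r,-7r)$. Make coupled steps on $(i,j)$ until the Euclidean distance from this point is at least $r-2$.
4. Make linear steps on $j$ until $|X_j|=b$. If $X_j=b$, stop. Otherwise make linear steps on $i$ until $|X_i|=b$, and stop.

At the end, set $u_k=\mathbb I[X_k>0]$ for both coordinates. If coupled steps were used, then $u_i\ge u_j$. The total loss of $u$ in the episode is therefore $-G$, where $G=\frac12(|X_i|+|X_j|)\le b$.

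**Lemma 8.** *Let $\ell$ be the length of an episode, and put $\gamma=8-\frac5{256}$ and $\lambda=128-\frac{43}{64}$. Then*
$$
\mathbf E[G]=\gamma r+O(1),\qquad \mathbf E[\ell]\le\lambda r^2+O(r),\qquad \mathbf E[\ell^2]=O(r^4).
$$

*Proof.* Throughout the episode $X_i^2+X_j^2\le2b^2$, and each step raises this quantity by at least one on average. So the expected remaining length from any state is at most $2b^2$. Repeated use of Markov's inequality gives $\Pr[\ell>4b^2k]\le2^{-k}$ for every integer $k\ge0$. This proves the last claim and justifies optional stopping below.

With probability $1/2$ the signs agree. In that case $G=8r$, and the expected length is $2b^2=128r^2$.

Now condition on opposite signs. Let $n$ be the number of coupled steps. Put $a=b-X_i$ and $c=b+X_j$ at the end of Step 3. Both quantities start that step at $r$, and the displacement at its end has length in $[r-2,r)$. Hence $0<a,c<2r$, and optional stopping for the squared displacement gives
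$$\tfrac43\mathbf E[n]=r^2+O(r).$$
In a coupled step, the increments of $b-X_i$ and $b+X_j$ have mean zero and their product has mean $1/3$. Thus
$$
\mathbf E[ac]=r^2+\tfrac13\mathbf E[n]=\tfrac54r^2+O(r).
$$

Given $a$ and $c$, the episode ends at $(X_i,X_j)=(b-a,b)$ with probability $c/(2b)$. Otherwise it ends with $|X_i|=|X_j|=b$. Therefore
$$
\mathbf E[G]=b-\frac{\mathbf E[ac]}{4b}=\Big(8-\frac5{128}\Big)r+O(1).
$$
At the end of the episode, $\mathbf E[X_i^2+X_j^2]=\mathbf E[\ell]+\frac13\mathbf E[n]$. Since $a/(2b)\le1/8$,
$$
\mathbf E[\ell]=2b^2-\mathbf E\Big[ac\Big(1-\frac a{2b}\Big)\Big]-\frac{\mathbf E[n]}3
\le\Big(128-\frac78\cdot\frac54-\frac14\Big)r^2+O(r).
$$
The coefficient on the right is $128-\frac{43}{32}$. Averaging the two cases proves the lemma. ∎

**Theorem 3.** *There is an absolute constant $n_0$ such that, whenever $d\ge n_0$ and $T\ge n_0d$,*
$$R^*(d,1,T)\ge0.50009\,\hat L\sqrt{dT}.$$

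*Proof.* Let $\hat L=1$, fix a small $\varepsilon>0$, and put
$$k=\lfloor d/2\rfloor,\qquad r=\Big\lfloor\sqrt{(1-\varepsilon)T/(k\lambda)}\Big\rfloor.$$
Run $k$ independent episodes in succession on disjoint pairs of coordinates. Truncate the sequence at round $T$, or pad it with zero losses.

Given the past, each loss has nonnegative mean at every point. Hence the player's expected total loss is nonnegative.

When $r$ is large, Lemma 8 and Chebyshev's inequality show that all episodes finish by round $T$ except with probability $O(1/(\varepsilon^2k))$. If they finish, some point has total loss $-(G_1+\dots+G_k)$. In every case the best point has total loss at most zero, because $f_t(\mathbf 0)+f_t(\mathbf 1)=0$ for each $t$. Since each gain is at most $8r$,
$$
\mathbf E[R_T]\ge k\big(\gamma r-O(1)\big)-O(r/\varepsilon^2).
$$
As $d\to\infty$ and $T/d\to\infty$, the right side divided by $\sqrt{dT}$ tends to $\gamma\sqrt{(1-\varepsilon)/(2\lambda)}$. Finally,
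$$\gamma^2/(2\lambda)>0.250093>0.50009^2,$$
so a sufficiently small $\varepsilon$ gives the claim. ∎

## 5 Applications

### 5.1 The Cost of Integer Decisions

Consider the continuous game in which the player picks points of $[0,N]^d$ and the losses are convex and $\hat L$-Lipschitz in $\ell_\infty$.

**Corollary 1.** *The minimax regret of the continuous game is $\frac12\hat LN\,v_d(T)$.*

*Proof.* Each loss has the convex $\hat L$-Lipschitz extension $x\mapsto\min_w\{f(w)+\hat L\|x-w\|_\infty\}$ to $\mathbb R^d$. It therefore has a subgradient of $\ell_1$-norm at most $\hat L$ at every point. Lemma 7, applied to samples of these subgradients divided by $\hat L$, gives the upper bound. The proof of Theorem 2 gives the lower bound. ∎

So the lattice game and the continuous game have the same value whenever $N\ge2$. For $N=1$ and large $d$ and $T/d$, the lattice game is harder by a constant factor.

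### 5.2 Online Inventory of Spare Parts

In the inventory model of [18], the player orders $z\in\mathcal K$, a demand $y_t\in\mathbb Z^d$ is revealed, and the loss is
$$
f_t(z)=p\max_j(y_{t,j}-z_j)_++\langle c,z\rangle.
$$
The penalty $p>0$ and the unit costs $c_j\ge0$ are known. Here the subgradients lie in a simplex, so Cover's argument [5] applies to each coordinate separately.

**Theorem 4.** *Suppose $\sum_jc_j\le p$, and let $\theta_j=c_j/p$. For all $d,N,T\ge1$, the minimax regret over demand sequences is*
$$
pN\sum_{j=1}^d\mathbf E\big[(\mathrm{Bin}(T,\theta_j)-T\theta_j)_+\big].
$$
*As $T\to\infty$, this equals $N\sqrt{T/(2\pi)}\sum_j\sqrt{c_j(p-c_j)}+o(\sqrt T)$.*

*Proof.* For the lower bound, draw the demands independently, with $y_t=Ne_j$ with probability $\theta_j$ and $y_t=0$ with the remaining probability. Every order has expected loss $N\sum_jc_j$. If $Ne_j$ is drawn $n_j$ times, then
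$$
\sum_tf_t(u)=pN\sum_jn_j-p\sum_ju_j(n_j-T\theta_j).
$$
Minimizing over $u$ and taking expectations gives the stated value.

For the upper bound, let $M=\max_j(y_{t,j}-x_j)_+$ for a real point $x$. After threshold rounding, the maximum shortage is $\lceil M-\tau\rceil$, whose mean is $M$. Thus $\hat f_t$ is given by the same formula as $f_t$.

At the player's point $x_t$, let $j_t$ be a coordinate of largest positive shortage, and let $j_t=0$ if there is none. The vector with entries $p(\theta_j-\mathbb I[j_t=j])$ is a subgradient of $\hat f_t$ at $x_t$. Let $n_{t,j}$ count the occurrences of $j$ among $j_1,\dots,j_t$, and put
$$
\Phi_{t,j}(n)=\mathbf E\big[(n+\mathrm{Bin}(T-t,\theta_j)-T\theta_j)_+\big].
$$
Play the threshold rounding of the point with coordinates
$$
x_{t,j}=N\big(\Phi_{t,j}(n_{t-1,j}+1)-\Phi_{t,j}(n_{t-1,j})\big)\in[0,N].
$$
Since $\Phi_{t-1,j}(n)=\theta_j\Phi_{t,j}(n+1)+(1-\theta_j)\Phi_{t,j}(n)$, we have
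$$
(\theta_j-\mathbb I[j_t=j])\,x_{t,j}=N\big(\Phi_{t-1,j}(n_{t-1,j})-\Phi_{t,j}(n_{t,j})\big).
$$
Writing $\delta_j=n_{T,j}-T\theta_j$ and summing over $t$ gives
$$
\sum_t(\theta_j-\mathbb I[j_t=j])(x_{t,j}-u_j)=N\Phi_{0,j}(0)-N(\delta_j)_++u_j\delta_j\le N\Phi_{0,j}(0).
$$
Multiply by $p$ and sum over $j$. The asymptotic formula follows from the central limit theorem. ∎

## 6 Conclusions

On boxes of width $N\ge2$, the full-information regret of online L♮-convex minimization can be lowered to $\frac12\hat LN\,v_d(T)$ and no further. A polynomial-time algorithm attains this value, and linear losses are the worst case. On the unit hypercube, linear losses are not the worst case.

Two problems remain open. The first is the sharp constant for submodular losses, which we have only placed between $0.50009$ and $0.589$. The second is the exact regret on L♮-convex domains other than these boxes.
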